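\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{[\![#1]\!]}

\title{Replay-SFL: Hybrid-Order Split Federated Learning\\
with a Dimension-Free Leading Convergence Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

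\begin{document}
\maketitle

\begin{abstract}
Hybrid-order split federated learning (HO-SFL) frees clients from backpropagation, but its
convergence rate $\cO(\sqrt{d_c/(PT)})$, for $T$ rounds with $P$ perturbations each, still grows
with the client dimension $d_c$. We propose \emph{Replay-SFL}, in which the server stores perturbed
activations and combines them with new activation gradients at later iterates. Clients still run
only forward passes and upload at most one activation per round. With $K$ clients per round, we
prove the rate $\cO\big((KT)^{-1/2}+(d_c/(KT))^{6/11}\big)$, up to terms that decay faster in $T$.
The dimension therefore leaves the leading term, and the number of rounds needed for gradient norm
$\eps$ drops from $d_c\eps^{-4}$ to $\eps^{-4}+d_c\eps^{-11/3}$. The proof needs neither low
effective rank, nor smoothness of individual losses, nor a heterogeneity bound. We also prove two
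lower bounds. The new leading term is optimal, and algorithms that use each sample once, as HO-SFL
does, cannot improve on $\sqrt{d_c/(PKT)}$.
\end{abstract}

\section{Introduction}

Split federated learning (SFL)~\cite{thapa} trains a large model by placing its first layers on
edge devices and the remaining layers on a server. Even a few layers can exhaust a device's memory
during backpropagation (BP). Zeroth-order (ZO) methods need only forward passes~\cite{mezo}, but
their variance grows with the number of parameters.

Chen, Wu, Wang and Chen~\cite{hosfl} combine the two approaches in HO-SFL. The server backpropagates
to the cut layer, and each client pairs the resulting activation gradient with $P$ finite
differences of its own sub-model. Their main theorem bounds the average squared gradient norm after
$T$ rounds by $\cO(\sqrt{d_c/(PT)})$, where $d_c$ counts only the client parameters. Concurrent and
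later analyses obtain the same dependence on $d_c$~\cite{hosl,hofl}. This is still a slowdown by a
factor $d_c/P$ in rounds relative to first-order training. For purely ZO methods, a slowdown linear
in the dimension is now known to be necessary, even when samples may be reused~\cite{xia}. This
leaves the following question.

\smallskip
\emph{Must forward-only clients pay for their dimension in the leading term of the convergence rate?}
\smallskip

We show that they need not. A client gradient is the product of a Jacobian and an activation
gradient. The Jacobian is expensive to measure and changes slowly. The activation gradient may change
abruptly, but one upload suffices to recompute it. Our method stores measurements of the first factor
and refreshes the second. The difficulty is that later iterates depend on the stored samples, and
nothing in the assumptions prevents them from overfitting. We control this dependence with tools from
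adaptive data analysis.

Our contributions are the following.
\begin{itemize}
\item We design Replay-SFL. Each participating client runs at most one forward pass and uploads at
most one activation per round, and the server broadcasts at most $P$ scalars per round.
\item We prove a convergence rate with leading term $\cO(\sqrt{\beta\Delta\sigma^2/(KT)})$, where
$\beta$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance
(Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The dimension appears only in terms that decay
faster in $T$.
\item We prove that this leading term is optimal, and that one-pass algorithms such as HO-SFL lose a
factor $\sqrt{d_c/P}$ (Theorem~\ref{thm:lower}). Thus no sharper analysis of HO-SFL itself can give
our rate.
\end{itemize}

\section{Related Work}

We discuss hybrid-order training, the limits of ZO optimization, and the reuse of samples.

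\subsection{Hybrid-Order Distributed Learning}
ZO clients were paired with a first-order server in vertical federated learning by Wang et
al.~\cite{vfl}. For split learning, HO-SFL~\cite{hosfl} and HOSL~\cite{hosl} both prove the rate
$\cO(\sqrt{d_c/(PT)})$. HOSL uploads perturbed activations, as we do, but uses them only once.
HO-FL~\cite{hofl} allows device-dependent boundaries and recovers the same rate for a common
boundary. HERON-SFL~\cite{heron} trains through auxiliary networks. Under a bounded-drift assumption
it obtains a linear speedup in the number of clients, and it removes the dimension by additionally
assuming low effective rank. We use the problem formulation and the basic estimator of~\cite{hosfl}.

\subsection{Complexity of Zeroth-Order Optimization}
Stochastic ZO methods reach gradient norm $\eps$ with $\cO(d\eps^{-4})$ evaluations~\cite{gl}. Xia
and Yuan~\cite{xia} prove that, in high dimension, $\Omega(d\eps^{-4})$ evaluations are necessary for
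a smooth average of Lipschitz losses, even with arbitrary sample reuse; see also~\cite{zhang}. Our
upper bound avoids this barrier by using the activation gradient and the smoothness of the client
network. Variance reduction~\cite{spider} also beats $\eps^{-4}$, but requires the sample gradients
to be Lipschitz in mean square. That does not follow from the assumptions of HO-SFL, under which
$\eps^{-4}$ is necessary by Theorem~\ref{thm:lower}.

Our lower bound adapts the chains of Carmon et al.~\cite{carmon} and the Bernoulli noise and smooth
stage indicators of Arjevani et al.~\cite{arjevani}. A hidden direction and a gate at every stage
also appear in~\cite{xia}. Here the chain is placed on the server, so that $d_c$ can stay fixed as
$T$ grows.

\subsection{Sample Reuse and Adaptive Data Analysis}
Adding noise allows $h$ adaptive queries to be answered with about $\sqrt h$ times the data needed
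for one~\cite{dwork,bassily}. Fish, Reyzin and Rubinstein~\cite{fish} combine noise with subsampling
to make each answer cheap; see also~\cite{blanc}. Livni~\cite{livni} studies the question for
gradient queries. Our analysis follows Feldman and Steinke~\cite{fs} in passing from leave-one-out KL
stability to mutual information. Our dyadic schedule of corrections is borrowed from private
optimization~\cite{asi,arora}. We apply these tools to random Jacobian sketches, where the cost of
building a sketch can be traded against the cost of replaying it.

\section{Methodology}

\subsection{System Model}
There are $M$ clients with data distributions $\mathcal D_1,\dots,\mathcal D_M$. The parameter is
$\theta=(\theta_c,\theta_s)\in\R^{d_c}\times\R^{d_s}$. On a sample $\xi=(x,y)$, a client computes the
activation $z=f_c(x;\theta_c)\in\R^D$. The server evaluates a loss $\ell(\theta;\xi)$, which is a
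differentiable function of $(z,\theta_s)$ for each label $y$. The objective is
\[
\cL(\theta)=\frac1M\sum_{m=1}^M\cL_m(\theta),\qquad
\cL_m(\theta)=\E_{\xi\sim\mathcal D_m}\ell(\theta;\xi).
\]
Let $J(x;\theta_c)\in\R^{D\times d_c}$ be the Jacobian of $f_c$, and let $\lambda(\theta;\xi)$ be the
gradient of the loss with respect to $z$. Then
\begin{equation}\label{eq:chain}
\nabla_{\theta_c}\ell(\theta;\xi)=J(x;\theta_c)^\top\lambda(\theta;\xi).
\end{equation}

In each \emph{round}, $K\le M$ clients participate. They are chosen either uniformly at random, as
in~\cite{hosfl}, or in cyclic order. Each receives a constant number of identifiers, such as a sample
index and a seed, and uploads at most one activation with its label. The server runs BP at most once
per upload and broadcasts at most $P$ scalars. Absent clients read the missed broadcasts when they
return. A client may revisit a sample that it drew earlier.

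\subsection{Theoretical Motivation: Reusing the Slow Factor}
The following informal count explains the design. Suppose that the server stores $k\le d_c$ random
directional derivatives of $f_c$ for each of $N$ samples. Estimating the mean of~\eqref{eq:chain} to
accuracy $\eps$ then takes about $(d_c/k)\eps^{-2}$ uploads, one for each refreshed $\lambda$. We will
show that such a pool supports $h$ adaptive updates when $N\approx d_c\sqrt{h/k}\,\eps^{-2}$.
Building it takes $kN$ uploads, so the cost per update is
\[
d_c\,\eps^{-2}\big(1/k+\sqrt{k/h}\big).
\]
The drift of $J$ can be corrected cheaply for $h\approx1/\eps$ updates. With $k=h^{1/3}$, the cost of
$\eps^{-2}$ updates is $d_c\eps^{-11/3}$.

\subsection{The Proposed Replay-SFL Framework}
Algorithm~\ref{alg:main} performs $S$ \emph{steps}, each of which occupies several rounds. At step
$s$ it creates a pool with lifetime $h(s)=\gcd(s,W)$, where $W$ is a power of two. Pool $s$ is
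\emph{live} at the steps $t$ with $s\le t<s+h(s)$. All numerical parameters are fixed in
Section~\ref{sec:assumptions}.

\paragraph{Pool Construction.}
Write $h=h(s)$. Pool $s$ has $b_h$ groups of $n_h$ records, and each client owns $b_h/M$ groups. A
record of client $m$ is a pair $(\xi,U)$, where $\xi\sim\mathcal D_m$ and
$U=[u_1,\dots,u_k]\in\R^{d_c\times k}$ has standard Gaussian entries generated from shared seeds. All
draws are independent. From $k+1$ uploads, the server can form
\[
V(\theta_c)=\frac1\mu\big[f_c(x;\theta_c+\mu u_p)-f_c(x;\theta_c)\big]_{p=1}^k\in\R^{D\times k}.
\]
For each record it stores a matrix $V_s$, which approximates $A_s(x)U$, and for the whole pool it
stores a scale $R_s$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $V_s$ & $A_s(x)$ & $R_s$\\
\midrule
$h=W$ & $V(\theta_c^s)$ & $J(x;\theta_c^s)$ & $\nu+G$\\
$h<W$ & $V(\theta_c^s)-V(\theta_c^{s-h})$ & $J(x;\theta_c^s)-J(x;\theta_c^{s-h})$ &
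$\nu+G\|\theta_c^s-\theta_c^{s-h}\|$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Replay.}
To replay a record at step $t$, its owner uploads $f_c(x;\theta_c^t)$. The server runs BP and computes
\begin{equation}\label{eq:record}
c=V_s^\top\lambda(\theta^t;\xi),\qquad
\Phi_s^t(\xi,U)=\frac{Uc}{k}\cdot
\mathbf 1\big\{\|U\|_\op\le\zeta,\ \|c\|\le2R_s\sqrt k\big\},
\end{equation}
where $\zeta=\sqrt{d_c}+2\sqrt k$. At every step, each live pool replays one uniformly chosen record
$X_j$ from each group $j$. Its \emph{answer} is
\begin{equation}\label{eq:answer}
a_s^t=\frac1{b_h}\sum_{j=1}^{b_h}\Phi_s^t(X_j)+\frac{R_s}{\sqrt{q_hd_c}}\,Z_s^t,
\qquad Z_s^t\sim\mathcal N(0,I_{d_c}).
\end{equation}
The record choices and the noise are drawn independently at every step.

\begin{algorithm}[t]
\caption{Replay-SFL}\label{alg:main}
\begin{algorithmic}[1]
\FOR{step $t=0,\dots,S-1$}
\STATE Clients draw the records of pool $t$.
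\STATE If $h(t)<W$, broadcast $\theta_c^{t-h(t)}$ and collect $V(\theta_c^{t-h(t)})$ for these records.
\STATE Broadcast $\theta_c^t$, collect $V(\theta_c^t)$ for these records, and store $V_t$.
\STATE Compute $a_s^t$ by~\eqref{eq:answer} for every live pool $s$, and set $g_c^t=\sum_s a_s^t$.
\STATE Let $g_{\rm srv}^t$ be the mean of $\nabla_{\theta_s}\ell(\theta^t;\xi)$ over $b_0$ fresh
samples, $b_0/M$ from each client.
\STATE Set $g^t=(g_c^t,g_{\rm srv}^t)$ and $\theta^{t+1}=\theta^t-\eta g^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussions: Efficiency of Replay-SFL}
\textbf{Client Memory.} A client keeps one copy of $\theta_c$ and generates one perturbation at a
time from its seed. It stores no activations, gradients or sketches.

\textbf{Communication.} A parameter vector is broadcast $P$ coordinates at a time, and the $k+1$
activations of a sketch are uploaded in separate rounds. The traffic per round is therefore
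independent of $d_c$. Theorem~\ref{thm:main} counts all of these rounds.

\section{Convergence Analysis}

We first bound the error of a replayed pool, then derive the convergence rate, and finally show that
its leading term is optimal. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla\cL$ is $\beta$-Lipschitz, and $\cL(\theta^0)-\inf\cL\le\Delta$.
\end{assumption}

\begin{assumption}[Unbiased Gradients with Bounded Variance]\label{as:var}
For all $m$ and $\theta$, and for $\xi\sim\mathcal D_m$, we have
$\E\nabla\ell(\theta;\xi)=\nabla\cL_m(\theta)$ and
$\E\|\nabla\ell(\theta;\xi)-\nabla\cL_m(\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
For all samples and parameters, $\|\lambda(\theta;\xi)\|\le\Gamma$, $\|J(x;\theta_c)\|_\op\le\Gamma$,
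and $\|J(x;\theta_c)-J(x;\theta_c')\|_\op\le\Gamma\|\theta_c-\theta_c'\|$.
\end{assumption}

The constants $\beta,\Delta,\sigma,\Gamma$ are positive. These are the hypotheses of~\cite{hosfl},
with two differences. We drop the heterogeneity bound $\|\nabla\cL_m-\nabla\cL\|\le\kappa$. Also,
\cite{hosfl} defines $\Gamma$ as a bound on $\lambda$, $J$ and the Hessian of $f_c$ at the points
visited by its algorithm. Since we compare different algorithms, we require the bound at all points.

\paragraph{Parameters.}
Fix a target accuracy $\eps$ and set
\begin{equation}\label{eq:range}
G=\max\{\Gamma^2,\beta,\sigma\},\qquad \Upsilon=\frac{G^2}{\beta\sigma},\qquad L=\frac G\eps,
\qquad\text{where }0<\eps\le\min\Big\{\Delta,\frac{\beta\sigma}G\Big\}.
\end{equation}
Let $W$ be the largest power of two that is at most $L/\Upsilon=\beta\sigma/(G\eps)$. Write
$\lceil a\rceil_j$ for the least multiple of $j$ that is at least $a$. For an absolute constant
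$C_0\ge1$ chosen in the proof, set
\begin{gather*}
\eta=\frac1{2\beta},\qquad S=\Big\lceil\frac{\beta\Delta}{\eps^2}\Big\rceil_W,\qquad
b_0=\Big\lceil\frac{\sigma^2}{\eps^2}\Big\rceil_M,\qquad
k=\big\lceil L^{1/3}+2\log(C_0L^2)\big\rceil,\\
\omega=1+\frac{d_c}k,\qquad \nu=\frac\eps W,\qquad \mu=\frac\nu{G\zeta^3}.
\end{gather*}
For $h\in\{1,2,4,\dots,W\}$, set
\begin{equation}\label{eq:sizes}
q_h=\frac{C_0L^2h}W,\quad
b_h=\Big\lceil q_h\Big(\frac{\sigma^2}{G^2}+\frac{d_c}k\Big)+13d_c\sqrt{q_h}\Big\rceil_M,\quad
n_h=\Big\lceil\frac{q_h(\sqrt{hd_c\omega}+d_c)}{b_h}\Big\rceil .
\end{equation}

\subsection{Properties of the Replay Estimator}
At step $t$, pool $s$ is meant to estimate
\[
\bar a_s^t=\frac1M\sum_{m=1}^M\E_{\xi\sim\mathcal D_m}\big[A_s(x)^\top\lambda(\theta^t;\xi)\big],
\]
where $\xi$ is independent of the run. The next result holds even though $\theta^t$ depends on the
records of the pool.

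\begin{proposition}[Accuracy under Replay]\label{prop:pool}
Under Assumptions~\ref{as:var} and~\ref{as:reg}, the following hold.

\textbf{1. Telescoping.} At every step $t$, the sum of $\bar a_s^t$ over the live pools equals
$\nabla_{\theta_c}\cL(\theta^t)$. The live pools have distinct lifetimes.

\textbf{2. Error Bound.} If pool $s$ has lifetime $h$ and is live at step $t$, then
\[
\E\|a_s^t-\bar a_s^t\|^2\le
\begin{cases}
C\eps^2,&h=W,\\[2pt]
\dfrac{C\beta^2}{C_0Wh}\,\E\|\theta_c^s-\theta_c^{s-h}\|^2+C\nu^2,&h<W,
\end{cases}
\]
where $C$ does not depend on $C_0$.
\end{proposition}

\subsection{Main Convergence Result}

\begin{theorem}[Convergence Bound of Replay-SFL]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let $\eps$ satisfy~\eqref{eq:range}. Then
Algorithm~\ref{alg:main} guarantees
\[
\frac1S\sum_{t=0}^{S-1}\E\|\nabla\cL(\theta^t)\|^2\le C\eps^2,
\]
and the number of rounds it uses is at most
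\begin{equation}\label{eq:rounds}
\frac{C\beta\Delta}{\eps^2}\left[
\frac{\sigma^2}{K\eps^2}
+\frac{\Upsilon^3d_c}{K}\Big(\frac G\eps\Big)^{5/3}
+\frac{M\log(eM)}K\Big(\frac G\eps\Big)^{1/3}
+\Big\lceil\frac{d_c}P\Big\rceil\right].
\end{equation}
The bound on rounds holds surely under cyclic participation, and in expectation under uniform client
sampling.
\end{theorem}

The first term of~\eqref{eq:rounds} is the cost of first-order minibatch SGD. The others pay for
forward-only clients, for reaching all $M$ clients, and for the narrow downlink.

\begin{corollary}[Convergence Rate of Replay-SFL]\label{cor:rate}
For a sufficiently large budget of $T$ rounds, a suitable choice of $\eps$ gives
\[
\frac1S\sum_{t=0}^{S-1}\E\|\nabla\cL(\theta^t)\|^2\le
C\sqrt{\frac{\beta\Delta\sigma^2}{KT}}
+C'\left[\Big(\frac{d_c}{KT}\Big)^{6/11}+\Big(\frac{M\log(eM)}{KT}\Big)^{6/7}
+\frac{\lceil d_c/P\rceil}T\right],
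\]
where $C'$ depends only on $\beta,\Delta,\sigma,\Gamma$. The budget is large enough as soon as the
right-hand side is at most $\min\{\Delta,\beta\sigma/G\}^2$.
\end{corollary}

\begin{proof}
The four terms of~\eqref{eq:rounds} are proportional to $\eps^{-4}$, $\eps^{-11/3}$, $\eps^{-7/3}$
and $\eps^{-2}$. Take the smallest $\eps$ for which each is at most $T/4$.
\end{proof}

\begin{remark}
Fix all quantities except $d_c$ and $\eps$. The theorem of~\cite{hosfl} gives $\cO(d_c\eps^{-4})$
rounds, and Theorem~\ref{thm:main} gives $\cO(\eps^{-4}+d_c\eps^{-11/3})$. The gain is of order
$\min\{d_c,\eps^{-1/3}\}$, with no relation required between $d_c$ and $\eps$.
\end{remark}

\subsection{Optimality and the Role of Replay}
We consider randomized algorithms that draw independent samples and access the data and the model
only through two kinds of call. A \emph{client call} returns $f_c(x;\theta_c)$ for a chosen sample and
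a chosen $\theta_c$. A \emph{server call} takes the activation from an earlier client call and a
chosen $\theta_s$, and returns $\ell$, $\lambda$ and $\nabla_{\theta_s}\ell$. The output
$\hat\theta$ may be any point.

An algorithm is \emph{one-pass} if it treats its samples one after another, with at most $P+1$ client
calls and one server call on each. In $T$ rounds, HO-SFL is a one-pass algorithm with $KT$ samples,
and Replay-SFL makes at most $KT$ server calls.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let
$\Gamma^2\ge\sqrt2\,\sigma$ and $KT\ge16d_c^5\max\{\beta\Delta/\sigma^2,\sigma^2/(\beta\Delta)\}$.
For each algorithm described below, there are a server dimension $d_s$ and an instance satisfying
Assumptions~\ref{as:smooth}--\ref{as:reg}, with identical client distributions and a linear client
model, on which the stated bound holds.
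\begin{enumerate}
\item[(a)] If the algorithm makes at most $KT$ server calls and any number of client calls, then
\[\E\|\nabla\cL(\hat\theta)\|^2\ge c\sqrt{\beta\Delta\sigma^2/(KT)}.\]
\item[(b)] If $d_c\ge d_0$, $1\le P\le d_c$, and the algorithm is one-pass with at most $KT$ samples,
then
\[\E\|\nabla\cL(\hat\theta)\|^2\ge c\sqrt{\beta\Delta\sigma^2d_c/(PKT)}.\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:onepass}
Part (a) matches the leading term of Corollary~\ref{cor:rate}. Part (b) is also tight: a routine
refinement of the analysis in~\cite{hosfl} shows that HO-SFL attains it (Appendix~\ref{app:onepass}).
Hence, for identical clients and large $T$, the minimax errors of the two classes of algorithms
differ by a factor $\Theta(\sqrt{d_c/P})$.
\end{remark}

\section{Discussions}

\paragraph{Costs of Replay.}
Our results are theoretical, and we report no experiments. The server stores up to
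$kD\sum_hb_hn_h$ numbers, which grows at least like $Dd_c\eps^{-8/3}$. Perturbed activations reveal
more about an input than a single activation does, and the noise in~\eqref{eq:answer} gives no
privacy against the server. The constant $\Gamma$ affects only the choice of $\mu$ in~\cite{hosfl},
whereas here it enters the lower-order terms, as does $M$.

\paragraph{Range of the Improvement.}
Up to factors depending on $\beta,\Delta,\sigma,\Gamma$, the term $(d_c/(KT))^{6/11}$ falls below
$\sqrt{d_c/(PKT)}$ once $KT\ge P^{11}d_c$. It falls below the dimension-free term only when
$KT\ge d_c^{12}$. We do not know whether the exponent $6/11$ of this second term is optimal.

\section{Conclusion}
The factor $\sqrt{d_c/P}$ in the leading term of hybrid-order split federated learning is necessary
for one-pass algorithms. Replaying stored perturbations with new activation gradients removes it, so
that forward-only clients asymptotically attain the optimal first-order rate.

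\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Notation and Standard Tools}
Write $d=d_c$. The choice of parameters gives
\begin{equation}\label{eq:basic}
\frac L{2\Upsilon}<W\le\frac L\Upsilon\le\frac{\min\{\beta,\sigma\}}\eps\le L,\qquad
1\le q_h\le e^{k/2},\qquad \omega\le2d,\qquad \nu\le\eps\le G.
\end{equation}
We use the following standard facts (see~\cite{vershynin}). A standard Gaussian vector in $\R^k$ has
norm above $2\sqrt k$ with probability at most $e^{-k/2}$. A standard Gaussian $d\times k$ matrix has
operator norm above $\sqrt d+2\sqrt k$ with probability at most $e^{-k/2}$. If $\E e^{X^2/a^2}\le2$,
then $\E e^{t(X-\E X)}\le e^{Ca^2t^2}$ for all real $t$.

\begin{lemma}[Information Inequalities]\label{lem:info}
Let $X=(X_1,\dots,X_N)$ have independent coordinates, and let $Y$ have conditional law $\mathsf P_X$.
Let $X^{(i)}$ be $X$ with its $i$th coordinate redrawn independently. Put $I=I(X;Y)$.
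\begin{enumerate}
\item[(a)] $I\le\sum_i\E\,\KL(\mathsf P_X\|\mathsf P_{X^{(i)}})$.
\item[(b)] For $f\ge0$, $\E f(X,Y)\le I+\sup_y\log\E e^{f(X,y)}$.
\item[(c)] An event of probability at most $e^{-a}$, $a>0$, under the product of the laws of $X$ and
$Y$ has probability at most $(I+\log2)/a$ under their joint law.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule and independence,
\[
I=\sum_iI(X_i;Y\mid X_{<i})\le\sum_iI(X_i;Y,X_{>i}\mid X_{<i})=\sum_iI(X_i;Y\mid X_{-i}).
\]
Convexity of $\KL$ in its second argument gives (a). Part (b) is the Donsker--Varadhan inequality.
Part (c) is Fano's inequality, obtained by data processing with the indicator of the event.
\end{proof}

\subsection{Bounds for a Single Record}

\begin{lemma}\label{lem:record}
Fix the iterates that appear in~\eqref{eq:record}, and let $(\xi,U)$ be an independent record of any
one client. Write $R=R_s$, $q=q_h$, $\Phi=\Phi_s^t(\xi,U)$ and
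$\phi=A_s(x)^\top\lambda(\theta^t;\xi)$. Let $v_0=\sigma^2$ if $h=W$, and $v_0=R^2$ otherwise. Then:
\begin{enumerate}
\item[(i)] $\|\Phi\|^2\le B^2:=20\omega R^2$;
\item[(ii)] $\E\exp\ip w{\Phi-\E\Phi}\le\exp(CR^2\|w\|^2)$ for all $w\in\R^d$;
\item[(iii)] $\|\E\Phi-\E\phi\|\le\nu+3R/\sqrt q$;
\item[(iv)] $\E\|\Phi-\E\Phi\|^2\le v:=2v_0+6dR^2/k+2\nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The truncation gives $\|\Phi\|\le2R\zeta/\sqrt k$, and $\zeta^2\le5(d+k)$. This proves (i).

For a unit vector $w$, the truncation also gives $\ip w\Phi^2\le4R^2\|U^\top w\|^2/k$. By Jensen's
inequality, $\E\exp(\ip w\Phi^2/(16R^2))\le\E\exp(\ip w{u_1}^2/4)=\sqrt2$. This proves (ii).

Assumptions~\ref{as:var} and~\ref{as:reg} give $\|\phi\|\le R-\nu$ and $\E\|\phi-\E\phi\|^2\le v_0$.
Since $J$ is $\Gamma$-Lipschitz, column $p$ of $V(\theta_c)$ is within $\mu\Gamma\|u_p\|^2/2$ of
$J(x;\theta_c)u_p$. Hence $c=U^\top\phi+r$ with $|r_p|\le\mu G\|u_p\|^2$. When $\|U\|_\op\le\zeta$,
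the choice of $\mu$ yields $\|r\|\le\nu\sqrt k/\zeta\le\nu$ and $\|Ur\|/k\le\nu$.

Let $\mathcal E$ be the event in the indicator of~\eqref{eq:record}. It holds whenever
$\|U\|_\op\le\zeta$ and $\|U^\top\phi\|\le2\sqrt k\|\phi\|$. As $U$ is independent of $\phi$, we get
$\Pr(\mathcal E^c)\le2e^{-k/2}$.

Put $\Phi^0=UU^\top\phi/k$. Then $\|\Phi-\Phi^0\|\le\nu$ on $\mathcal E$, and $\Phi=0$ on
$\mathcal E^c$. Gaussian moments give, for unit $w$,
\[
\E\Phi^0=\E\phi,\qquad \E\ip w{\Phi^0}^2\le3R^2,\qquad
\E\|\Phi^0-\E\phi\|^2\le v_0+\frac{d+1}kR^2 .
\]
By Cauchy--Schwarz, $|\E[\mathbf 1_{\mathcal E^c}\ip w{\Phi^0}]|\le\sqrt6\,e^{-k/4}R\le3R/\sqrt q$.
This proves (iii). Finally,
\[
\E\|\Phi-\E\Phi\|^2\le\E\|\Phi-\E\phi\|^2\le2\E\|\Phi^0-\E\phi\|^2+2\nu^2+2e^{-k/2}R^2,
\]
and $e^{-k/2}\le1/k$ gives (iv).
\end{proof}

\subsection{Information Revealed by a Pool}
Fix a pool $s$, and abbreviate $h=h(s)$, $b=b_h$, $n=n_h$, $N=bn$, $q=q_h$ and $R=R_s$. All pool
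sizes are deterministic, so all records, record choices, standard Gaussian vectors and fresh batches
can be drawn in advance. The participation schedule affects only the timing of the uploads.

We condition on all these variables except those of pool $s$. Then $\theta^0,\dots,\theta^s$ and $R$
are fixed, and the records $X=(X_{j,i})_{j\le b,\,i\le n}$ remain independent. While the pool is live,
$\theta^t$ is a deterministic function of its earlier answers $a_s^s,\dots,a_s^{t-1}$, and so is the
map $\Phi_s^t$. Let $Y=(a_s^s,\dots,a_s^{s+h-1})$.

\begin{lemma}\label{lem:leak}
Under this conditioning, $I(X;Y)\le400N/q$.
\end{lemma}

\begin{proof}
Let $\tau^2=R^2/(qd)$ be the noise variance in~\eqref{eq:answer}, and let $\alpha=2B/(b\tau)$. Since
$b\ge13d\sqrt q$ and $\omega\le2d$,
\[
\alpha^2=80\omega dq/b^2\le1 .
\]
Take two values of $X$ that differ only in record $i$ of group $j$. Fix the earlier answers, so that
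both use the same map $\Phi_s^t$. Fix also the current choices in all other groups.

The two laws of $a_s^t$ are then mixtures $\frac1n\sum_lp_l$ and $\frac1n\sum_lp_l'$ of Gaussian
densities with covariance $\tau^2I_d$, where $p_l=p_l'$ for $l\ne i$. By Lemma~\ref{lem:record}(i),
any two of their means are within $2B/b=\alpha\tau$. Using $\KL\le\chi^2$ and the convexity of
$x\mapsto1/x$, the KL divergence between the mixtures is at most
\[
\frac1{n^2}\int\frac{(p_i-p_i')^2}{\frac1n\sum_lp_l'}
\le\frac1{n^3}\sum_l\int\frac{(p_i-p_i')^2}{p_l'} .
\]
Let $\tau w$ and $\tau w'$ be the means of $p_i$ and $p_i'$ minus the mean of $p_l'$. The last
integral equals
\[
e^{\|w\|^2}+e^{\|w'\|^2}-2e^{\ip w{w'}}\le4\sinh(\alpha^2)\le5\alpha^2 .
\]
By joint convexity of $\KL$, the bound $5\alpha^2/n^2$ survives averaging over the choices in the
other groups. The chain rule over the $h$ answers and Lemma~\ref{lem:info}(a) give
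\[
\frac{I(X;Y)}N\le\frac{5h\alpha^2}{n^2}=\frac{400\,h\omega dq}{N^2}\le\frac{400}q,
\]
because $N\ge q\sqrt{hd\omega}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pool}}

\textbf{Telescoping.} The pools live at step $t$ are the distinct numbers $h\lfloor t/h\rfloor$ with
$h\in\{1,2,4,\dots,W\}$. They are obtained from $t$ by repeatedly deleting the lowest nonzero binary
digit, that is, by applying $s\mapsto s-h(s)$ until a multiple of $W$ is reached. Their lifetimes
increase strictly along this sequence, and the matrices $A_s(x)$ sum to $J(x;\theta_c^t)$. Now
apply~\eqref{eq:chain} and Assumption~\ref{as:var}.

\medskip\noindent\textbf{Decomposing the Error.} Keep the conditioning of Lemma~\ref{lem:leak}, and
write $I=I(X;Y)$ and $\Phi=\Phi_s^t$. Let $\bar\Phi_j$ be the mean of $\Phi$ on an independent record
of the owner of group $j$. Define
\[
\bar\Phi=\frac1b\sum_j\bar\Phi_j,\qquad
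\hat\Phi=\frac1N\sum_{j,i}\Phi(X_{j,i}),\qquad
\hat v=\frac1N\sum_{j,i}\|\Phi(X_{j,i})-\bar\Phi_j\|^2 .
\]
Given $X$ and the earlier answers, $a_s^t$ has mean $\hat\Phi$ and total variance at most
$\hat v/b+R^2/q$. Thus
\begin{equation}\label{eq:decomp}
\E\|a_s^t-\bar\Phi\|^2\le\E\|\hat\Phi-\bar\Phi\|^2+\frac{\E\hat v}b+\frac{R^2}q .
\end{equation}

\noindent\textbf{Bounding the Pool Mean.} Fix a value of $Y$, and hence of $\Phi$, and draw $X$ from
its product law. By Lemma~\ref{lem:record}(ii), the vector $Q=\sqrt N(\hat\Phi-\bar\Phi)$ satisfies
$\E e^{\ip wQ}\le e^{\varsigma^2\|w\|^2/2}$ with $\varsigma^2=CR^2$. For an independent
$Z\sim\mathcal N(0,I_d)$,
\[
\E\exp\frac{\|Q\|^2}{4\varsigma^2}=\E\exp\frac{\ip ZQ}{\sqrt2\,\varsigma}
\le\E e^{\|Z\|^2/4}=2^{d/2}.
\]
Return to the joint law of $(X,Y)$. Lemma~\ref{lem:info}(b), Lemma~\ref{lem:leak} and $N\ge qd$ give
\[
\E\|\hat\Phi-\bar\Phi\|^2\le4\varsigma^2(I+d)/N\le CR^2/q .
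\]

\noindent\textbf{Bounding the Pool Variance.} For fixed $\Phi$, the variable $f=N\hat v/(4B^2)$ is a
sum of independent terms in $[0,1]$, with total mean at most $Nv/(4B^2)$. Since $e^x\le1+2x$ on
$[0,1]$, we have $\log\E e^f\le2Nv/(4B^2)$. Under the joint law, Lemma~\ref{lem:info}(b) therefore
gives $\E\hat v\le2v+4B^2I/N$. As $b\ge\omega$ and $b\ge qd/k$,
\[
\E\hat v/b\le C\big(v_0/b+R^2/q+\nu^2\big).
\]

\noindent\textbf{Combining the Bounds.} All clients own equally many groups, so
Lemma~\ref{lem:record}(iii) gives $\|\bar\Phi-\bar a_s^t\|\le\nu+3R/\sqrt q$ for every value of
$\theta^t$. Together with~\eqref{eq:decomp} and $b\ge q\sigma^2/G^2$, this yields
\[
\E\|a_s^t-\bar a_s^t\|^2\le C\Big(\frac{G^2v_0}{\sigma^2q}+\frac{R^2}q+\nu^2\Big).
\]
If $h=W$, then $v_0=\sigma^2$, $R\le2G$ and $q\ge G^2/\eps^2$, so the bound is $C\eps^2$. If $h<W$,
then $v_0=R^2\le2G^2\|\theta_c^s-\theta_c^{s-h}\|^2+2\nu^2$. Moreover $\eps/\sigma\le\beta/(GW)$, so
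\[
\frac1q\le\frac{G^2}{\sigma^2q}=\frac{\eps^2W}{C_0\sigma^2h}\le\frac{\beta^2}{C_0G^2Wh}\le1 .
\]
Substituting these bounds and removing the conditioning proves the claim. No constant in this argument
depends on $C_0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Descent.} For a random sequence $(X^t)$, define the norm
$\av X=(\frac1S\sum_{t<S}\E\|X^t\|^2)^{1/2}$. Let $e^t=g^t-\nabla\cL(\theta^t)$. By
Lemma~\ref{lem:record}(i), Assumptions~\ref{as:smooth} and~\ref{as:var}, and induction on $t$, every
$g^t$ has a finite second moment. As in~\cite{page}, smoothness, polarization and $\eta=1/(2\beta)$
give
\[
\cL(\theta^{t+1})\le\cL(\theta^t)-\frac\eta2\|\nabla\cL(\theta^t)\|^2-\frac\eta4\|g^t\|^2
+\frac\eta2\|e^t\|^2 .
\]
Summing over $t$ and using $S\ge\beta\Delta/\eps^2$, we obtain
\begin{equation}\label{eq:descent}
\av{\nabla\cL}^2+\tfrac12\av g^2\le4\eps^2+\av e^2 .
\end{equation}

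\noindent\textbf{Bounding the Gradient Error.} The server block of $e^t$ has second moment at most
$\sigma^2/b_0\le\eps^2$, since its samples are fresh and evenly divided among the clients. By
Proposition~\ref{prop:pool}, the client block is $\sum_he_h^t$. Here $e_h^t=a_s^t-\bar a_s^t$ if a
pool $s$ of lifetime $h$ is live, and $e_h^t=0$ otherwise. The same proposition gives
$\av{e_W}\le C\eps$.

For $h<W$, the pools of lifetime $h$ are the odd multiples $s$ of $h$. Each is live for $h$ steps, the
intervals $[s-h,s)$ are disjoint, and
\[
\|\theta_c^s-\theta_c^{s-h}\|^2\le\eta^2h\sum_{t=s-h}^{s-1}\|g^t\|^2 .
\]
Proposition~\ref{prop:pool} therefore gives
\[
\av{e_h}^2\le\frac{Ch}{C_0W}\av g^2+C\nu^2 .
\]
We have $\sum_{h<W}\sqrt{h/W}\le3$ and $\nu\log_2W\le\eps$. By the triangle inequality,
$\av e\le C_*\eps+C_*C_0^{-1/2}\av g$, where $C_*\ge1$ is absolute and independent of $C_0$. Choose
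$C_0=4C_*^2$. Then $\av e^2\le2C_*^2\eps^2+\frac12\av g^2$, and~\eqref{eq:descent} yields
$\av{\nabla\cL}^2\le(4+2C_*^2)\eps^2$.

\medskip\noindent\textbf{Counting Uploads.} From now on $C_0$ is fixed, so $L^{1/3}\le k\le CL^{1/3}$.
By~\eqref{eq:sizes}, the fresh batch and the replays of one step need at most
\[
b_0+\sum_hb_h\le C\Big(\frac{\sigma^2}{\eps^2}+\frac{dL^2}k+dL+M\log(2W)\Big)
\le C\Big(\frac{\sigma^2}{\eps^2}+dL^{5/3}+ML^{1/3}\Big)
\]
uploads. There are at most $S/h$ pools of lifetime $h$. Each takes at most $2(k+1)b_hn_h$ uploads to
build, and
\[
b_hn_h\le b_h+q_h(\sqrt{hd\omega}+d)\le Cq_h(\sqrt{hd\omega}+d)+M .
\]
Using~\eqref{eq:basic} and $\sqrt{d\omega}\le\sqrt d+d/\sqrt k$, the average construction cost per
step is at most
\[
\frac{CkL^2}W\Big(\sqrt{Wd\omega}+d\log(2W)\Big)+CkM
\le C\Big(\sqrt{\Upsilon d}\,L^{11/6}+\Upsilon dL^{5/3}+ML^{1/3}\Big).
\]
By the AM--GM inequality, $\sqrt{\Upsilon d}\,L^{11/6}\le(L/\Upsilon)^2+\Upsilon^3dL^{5/3}$. Also
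$L/\Upsilon\le\sigma/\eps$ and $\Upsilon\ge1$. The total number of uploads is thus at most
\begin{equation}\label{eq:uploads}
CS\big(\sigma^2/\eps^2+\Upsilon^3dL^{5/3}+ML^{1/3}\big).
\end{equation}

\noindent\textbf{Counting Rounds.} A step contains at most two broadcasts of $\lceil d/P\rceil$ rounds
each. After each broadcast, every client must make the same number $a\ge1$ of uploads. In cyclic order
this takes $\lceil Ma/K\rceil\le2Ma/K$ rounds.

Under uniform sampling, a client's number of participations in $j$ rounds is binomial with mean
$jK/M$. For $j\ge2Ma/K$, the Chernoff bound shows that some client is unfinished with probability at
most $Me^{-jK/(8M)}$. Summing over $j$, the expected duration is at most $CM(a+\log M)/K$.

Finally, $W\le\beta/\eps\le\beta\Delta/\eps^2$, so $S\le2\beta\Delta/\eps^2$. Combining these bounds
with~\eqref{eq:uploads} proves~\eqref{eq:rounds}.\qed

\subsection{The One-Pass Bound in Remark~\ref{rem:onepass}}\label{app:onepass}
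Assume also that $\|\nabla\cL_m-\nabla\cL\|\le\kappa$. Let $(\bar g_c,\bar g_s)$ be the mean of the
$K$ stochastic gradients in a round. HO-SFL shares its directions among the clients, so its update
direction is $\tilde g+r$, where
\[
\tilde g=\Big(\frac1P\sum_{p=1}^Pu_pu_p^\top\bar g_c,\ \bar g_s\Big),\qquad
\E\|r\|^2\le\delta_\mu:=\frac{\mu^2\Gamma^4(d+4)^3}4 .
\]
Put $\Lambda_P=1+(d+1)/P$. Given the past, $\E\tilde g=\nabla\cL$ and
$\E\|\tilde g\|^2\le\Lambda_P(\|\nabla\cL\|^2+(\sigma^2+\kappa^2)/K)$. By smoothness and Young's
inequality, the expected change of $\cL$ in one round is at most
$-\frac\eta2\|\nabla\cL\|^2+\frac\eta2\delta_\mu+\beta\eta^2(\E\|\tilde g\|^2+\delta_\mu)$. For
$\eta\le1/(4\beta\Lambda_P)$, summation gives
\[
\frac1T\sum_{t<T}\E\|\nabla\cL(\theta^t)\|^2
\le\frac{4\Delta}{\eta T}+\frac{4\beta\eta\Lambda_P(\sigma^2+\kappa^2)}K+3\delta_\mu .
\]
With the best $\eta$ and a small $\mu$, this is
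$\cO\big(\sqrt{\beta\Delta\Lambda_P(\sigma^2+\kappa^2)/(KT)}+\beta\Delta\Lambda_P/T\big)$. It matches
Theorem~\ref{thm:lower}(b) for $\kappa=0$ and large $T$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Auxiliary notation in this appendix is independent of Appendix~\ref{app:upper}. Write $d=d_c$ and
$N=KT$, and take $\theta^0=0$. Let $\Lambda=1$ in case (a) and $\Lambda=d/P$ in case (b).

\subsection{The Hard Instance}
Fix integers $H,Z\ge1$ and a number $0<p\le1/(4d^2)$. For $j=1,\dots,H$, draw a direction
$v_j\in\{\pm d^{-1/2}\}^d$ and a key $\pi_j\in\{1,\dots,Z\}$, all independently and uniformly.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.
Define
\[
\Psi(t)=\int_{-\infty}^t\!\psi(\tau-1)\,d\tau,\quad
\vartheta(t)=\int_{-\infty}^t\!\psi(\tau+2)\psi(3-\tau)\,d\tau,\quad
\rho_r(u)=\frac u{\|u\|}\int_0^{\|u\|}\!(1-\psi(\tau-r))\,d\tau .
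\]
Then $0\le\vartheta\le5$, $\vartheta'\ge0$, and $\vartheta'=1$ on $[-1,2]$. For $r\ge1$, the map
$\rho_r$ is the identity on the ball of radius $r$. It is $1$-Lipschitz, has norm at most $r+1$, and
has a second derivative bounded independently of the dimension. Let $\Omega_r\ge0$ be the Huber
function: $\Omega_r(0)=0$, and $\nabla\Omega_r$ is the projection onto the ball of radius $r$.

The client parameter is $u\in\R^d$. The server parameters are $\tilde u\in\R^d$ and
$w_1,\dots,w_H\in\R^Z$. Put $s=\rho_r(u)$, $\tilde s=\rho_r(\tilde u)$, $a_0=4$ and
$a_j=(\rho_{r'}(w_j))_{\pi_j}$. Define
\begin{align}
A_j(a)&=\psi(a_{j-1}-3)\,\psi\Big(1-2\sum_{l\ge j}\psi(a_l-2)^2\Big),\notag\\
\cG(s,\tilde s,a)&=\tfrac12\ip s{\tilde s}
+\sum_{j=1}^HA_j(a)\Big[\ip{v_j}s+3\psi\big(5\ip{v_j}{\tilde s}-1\big)\vartheta(a_j)\Big]
+C_2\sum_{j=1}^H\Psi(a_j),\label{eq:G}\\
F&=\Omega_r(u)+\Omega_r(\tilde u)+\sum_{j=1}^H\Omega_{r'}(w_j)-\cG(s,\tilde s,a).\notag
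\end{align}
On the closed support of $A_j$, we have $a_{j-1}\ge3$ and $\sum_{l\ge j}\psi(a_l-2)^2\le1/2$. These
supports are therefore pairwise disjoint. On this support, the inner sum has a bounded gradient and a
bounded diagonal Hessian. Hence $\|\nabla A_j\|$ and $\|\nabla^2A_j\|_\op$ are bounded by an absolute
constant.

Choose $r=3+150\|\psi'\|_\infty$. Let $C_1$ be an absolute bound, valid for
$\|s\|,\|\tilde s\|\le r+1$, on the absolute value of each partial derivative $\partial_{a_l}$ of the
middle term of~\eqref{eq:G}. Set $C_2=C_1+5$ and $r'=C_1+C_2+1$. These choices ensure that
\begin{equation}\label{eq:forces}
\|\nabla_s\cG\|\le r-1,\qquad\|\nabla_{\tilde s}\cG\|\le r-1,\qquad|\partial_{a_l}\cG|\le r'-1 .
\end{equation}

A sample has an input $x$ that is uniform on the unit sphere of $\R^d$, and a label
$(y_j,B_j)_{j\le H}$. Given $x$, the label variables are independent, with
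\[
B_j\sim\mathrm{Bernoulli}(p),\qquad y_j\in\{\pm1\},\qquad
\E[y_j\mid x]=\gamma\ip{v_j}x,\qquad\gamma=d\sqrt p\le\tfrac12 .
\]
The sample loss $F_\xi$ is obtained by replacing the bracket in~\eqref{eq:G} with
\[
p^{-1/2}y_j\ip xs+3p^{-1}B_j\,\psi\big(5\ip{v_j}{\tilde s}-1\big)\vartheta(a_j).
\]
The client model is the linear map $u\mapsto(z',z'')=(u,\ip xu)$. Write
$\rho_r(u)=\varphi(\|u\|)u$. The server computes $s$ as $\rho_r(z')$, and $\ip xs$ as
$\varphi(\|z'\|)z''$.

\begin{lemma}[Regularity]\label{lem:regular}
We have $\E F_\xi=F$ and $\E\nabla F_\xi=\nabla F$. For an absolute constant $C_3$, the function $F$
is $C_3$-smooth, $F(0)-\inf F\le C_3H$, and $\E\|\nabla F_\xi-\nabla F\|^2\le C_3^2/p$. The activation
gradient has norm at most $C_3/\sqrt p$.
\end{lemma}

\begin{proof}
Unbiasedness follows from $\E[y_jx]=\gamma v_j/d=\sqrt p\,v_j$ and $\E B_j=p$. Near any point, at most
one $A_j$ is nonzero, and the last sum in~\eqref{eq:G} is separable. So $\cG$ has a bounded Hessian
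for $\|s\|,\|\tilde s\|\le r+1$. Composing with the maps $\rho$ adds a block-diagonal term, which is
bounded by~\eqref{eq:forces}. The Huber terms are $1$-smooth. This proves smoothness. The gap bound
follows from $F(0)=0$ and $\cG\le CH$.

Since only one stage contributes at any point, $\|\nabla F_\xi-\nabla F\|\le C(p^{-1/2}+B_j/p)$ for an
index $j$ determined by the point. This gives the variance bound. The term containing $B_j$ does not
depend on the activation. The last claim thus follows from $|z''|\le\|z'\|$, $0\le\varphi\le1$ and
$|t\varphi'(t)|\le1$.
\end{proof}

\begin{lemma}[Stationarity Requires the Last Key]\label{lem:stationary}
If $a_H<2$, then $\|\nabla F\|>1/8$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla F\|\le1/8$. By~\eqref{eq:forces}, $\|\nabla\Omega_r(u)\|\le r-1+1/8<r$. So
$\|u\|<r$, and both $\rho_r$ and $\nabla\Omega_r$ are the identity near $u$. The same holds for the
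other blocks. Consequently,
\[
\|s-\nabla_s\cG\|\le\tfrac18,\qquad\|\tilde s-\nabla_{\tilde s}\cG\|\le\tfrac18,\qquad
|a_l-\partial_{a_l}\cG|\le\tfrac18\quad(1\le l\le H).
\]
If $l\ge1$ and $a_l\ge2$, then $\partial_{a_l}\cG\ge C_2-C_1=5$, so $a_l>4$.

Let $j\ge1$ be least such that $a_l<2$ for all $l\ge j$. Then $j\le H$ and $a_{j-1}\ge4$. Thus $A_j$
attains its maximum $1$, its gradient is zero, and all other $A_l$ vanish nearby. Since
$\psi',\vartheta\ge0$,
\[
\ip{v_j}s\ge\tfrac78+\tfrac12\ip{v_j}{\tilde s},\qquad
\ip{v_j}{\tilde s}\ge\tfrac12\ip{v_j}s-\tfrac18 .
\]
It follows that $\ip{v_j}{\tilde s}\ge5/12>2/5$, and hence
$\partial_{a_j}\cG\ge3\vartheta'(a_j)\ge0$. So $a_j\in[-1/8,2)$, where $\vartheta'=1$. But then
$a_j\ge3-1/8$, a contradiction.
\end{proof}

\subsection{Reduction to a Game}
We run the algorithm in a game with $H$ stages. In stage $j$, the pairs $(v_l,\pi_l)$ with $l<j$ are
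public. Client calls are answered truthfully.

For a server call, set $a_l=0$ for all $l\ge j$, and check whether the resulting point lies in the
closed support of some $A_i$. If so, $i$ is unique and at most $j$, and we reveal the sample's pair
$(y_i,B_i)$. The call is a \emph{hit} if $i=j$, $B_j=1$ and $\ip{v_j}{\tilde s}>1/5$. A hit reveals
$(v_j,\pi_j)$ and ends the stage. The game is \emph{won}, and stops, at the $H$th hit.

The reply to the call is computed from $F_\xi$ with $\Psi(a_l)$, $\psi(a_l-2)$ and $\psi(a_l-3)$
replaced by zero for all $l\ge j$. This reply is a function of the revealed information and the
activation. Indeed, the only remaining term that involves an undisclosed $v_l$ or $\pi_l$ is the $B_j$
term of stage $j$, and it vanishes together with its gradient unless the call is a hit.

Call a point \emph{lucky} in stage $j$ if $a_l>1$ for some $l\ge j$. The game gives the true reply at
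every point that is not lucky. In the game, the undisclosed keys are uniform given the history, and at
most $(r'+1)^2$ coordinates of $\rho_{r'}(w_l)$ exceed $1$. Take $Z\ge4(N+1)H(r'+1)^2$. Then, with
probability at least $3/4$, neither a server call nor the output is lucky.

\begin{lemma}[The Game Is Rarely Won]\label{lem:game}
There is an absolute constant $c_2\in(0,1/4]$ such that, if $N\le c_2H\Lambda/p$, the game is won with
probability at most $1/4$.
\end{lemma}

\begin{proof}
\textbf{Case (a).} Each server call reveals at most one Bernoulli variable that was not seen before,
and this variable is independent of the history. Different hits use different variables, each equal
to $1$. So the expected number of hits is at most $Np\le H/4$. Markov's inequality gives the claim.

\medskip\noindent\textbf{Case (b): Information in One Sample.} Let $c_1=1/(100(r+1)^2)$ and
$n=\lfloor c_1d/(256Pp)\rfloor$. Since $d/(Pp)\ge4d^2$, we have $n\ge c_1d/(512Pp)$ when $d_0$ is
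large.

Condition on the history before the first sample of stage $j$. No label $y_j$ has been read, so $v_j$
is uniform. Run the game for up to $n$ further samples without ever declaring a hit, and let $Y$ be
the transcript, including the algorithm's random choices. This run agrees with the game until the first
hit.

Consider one of these samples, given the past. Its client calls reveal at most $P+1$ adaptively chosen
linear measurements of $x$. Let $\Pi$ be the projection onto the span of their directions. Let $\E_0$
refer to the law under which all $y_l$ are fair signs independent of $x$.

Under that law, the unobserved component of $x$ is at all times uniform on a sphere in the orthogonal
complement of the measured directions. Hence the conditional mean of $x$, given the sample's
transcript, is $\Pi x$. Moreover, the $(m+1)$th linearly independent measurement multiplies the
expected squared norm of the unobserved component by $1-1/(d-m)$. Therefore
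$\E_0\|\Pi x\|^2\le(P+1)/d$.

The true law of the sample has density $\prod_l(1+\gamma y_l\ip{v_l}x)$ with respect to the reference
law. Average this over the unread labels and the unobserved part of $x$. The sample's transcript then
has density $1+\gamma y_i\ip{v_i}{\Pi x}\ge1/2$ if label $i$ was read, and density $1$ if none was
read. Flipping coordinate $m$ of $v_j$ changes this density by at most $2\gamma|(\Pi x)_m|/\sqrt d$.
By $\KL\le\chi^2$, the divergences caused by the $d$ possible flips sum to at most
\[
\frac{8\gamma^2}d\,\E_0\|\Pi x\|^2\le8p(P+1)\le16pP .
\]
The chain rule over samples and Lemma~\ref{lem:info}(a), applied to the coordinates of $v_j$, give
$I(v_j;Y)\le16npP\le c_1d/16$.

\medskip\noindent\textbf{Case (b): Length of the Stages.} The transcript $Y$ determines the list of
vectors $\tilde s$ used in calls that revealed $B_j=1$. Its expected length is at most $np\le d$. The
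stage ends within $n$ samples only if some listed vector has $\ip{v_j}{\tilde s}>1/5$.

If $v_j$ were independent of $Y$, Hoeffding's inequality and $\|\tilde s\|\le r+1$ would bound the
probability of this event by $de^{-2c_1d}\le e^{-c_1d}$, for large $d_0$. By
Lemma~\ref{lem:info}(c), its true probability is at most $(c_1d/16+\log2)/(c_1d)\le1/8$, again for
large $d_0$.

So the expected number of stages completed within $n$ samples is at most $H/8$. Take $c_2=c_1/1024$,
so that $N\le Hn/2$. Winning then requires at least $H/2$ such stages, which has probability at most
$1/4$ by Markov's inequality.
\end{proof}

\subsection{Rescaling}
Suppose that $N\le c_2H\Lambda/p$. With probability at least $1/2$, the game is not won and no lucky
point occurs. In that event the true run equals the run in the game, and its output has $a_H\le1$. By
Lemma~\ref{lem:stationary}, the expected value of $\|\nabla F\|^2$ at the output is at least $1/128$.
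The same bound then holds for some fixed choice of $(v_j,\pi_j)_{j\le H}$.

Choose
\[
H=\Bigg\lceil\sqrt{\frac{N\beta\Delta}{c_2\Lambda\sigma^2}}\Bigg\rceil,\qquad
p=\frac{\beta\Delta}{H\sigma^2},\qquad
\ell(\theta;\xi)=\frac\Delta{C_3H}\,F_\xi\Big(\theta\sqrt{\beta H/\Delta}\Big).
\]
Then $N\le c_2H\Lambda/p$. By the hypothesis on $KT$ and $\Lambda\le d$, the square root in $H$ is at
least $1$, and $p\le\sqrt{\Lambda\beta\Delta/(N\sigma^2)}\le1/(4d^2)$, as required.

The rescaling multiplies gradients by $\sqrt{\beta\Delta/H}/C_3=\sigma\sqrt p/C_3$. By
Lemma~\ref{lem:regular}, Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Take
$f_c(x;\theta_c)=\frac\Gamma{\sqrt2}(\theta_c,\ip x{\theta_c})$, and let the server absorb the
constant factors. Then $J$ does not depend on $\theta_c$, $\|J\|_\op=\Gamma$, and
$\|\lambda\|\le\sqrt2\,\sigma/\Gamma\le\Gamma$. So Assumption~\ref{as:reg} holds. Finally,
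\[
\E\|\nabla\cL(\hat\theta)\|^2\ge\frac{\beta\Delta}{128\,C_3^2H}
\ge\frac{\sqrt{c_2}}{256\,C_3^2}\sqrt{\frac{\beta\Delta\sigma^2\Lambda}{KT}},
\]
which proves both parts of the theorem.\qed

\end{document}
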